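\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\mR}{{\mathbb R}}
\newcommand{\mE}{{\mathbb E}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\mr}{\operatorname{mr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Hidden linear relations and low-degree certificates\\ in the Frisch scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of the minimum rank in the Frisch scheme can be certified when the number $n$ of variables is large. The sample covariance of $T$ independent standard Gaussian vectors, with $n/T\to y\in(0,1)$, almost surely admits at most $\sqrt{2n}$ linear relations. The usual certificates leave room for a number proportional to $n$. We prove that this loss is shared by every certificate of degree at most $n^{1/6}$, when success is measured in mean square, even if it makes arbitrary use of the eigenvalues. The reason is that relations can be hidden. For every well-conditioned and sufficiently spread spectrum, we construct a random covariance with that spectrum which admits $\epsilon n$ exact relations, and which statistics of this degree cannot separate from a uniformly rotated one. In the other direction, for every $\epsilon>0$ we give a certificate of degree $n^{1-\delta}$, computable in $\exp(n^{1-\delta})$ operations, that excludes $\epsilon n$ relations for the Gaussian sample covariance. For certificates of this kind, the results answer a question of Ning, Georgiou, Tannenbaum, and Boyd on asymptotic tightness.
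\end{abstract}

\section{Introduction}

The Frisch scheme explains a covariance matrix as the sum of a diagonal matrix, due to independent noise, and a singular covariance whose null vectors are linear relations among the noise-free variables \cite{Frisch,Kalman}. One looks for as many relations as possible or, in the language of factor analysis, for as few factors as possible. Exhibiting a decomposition shows that a certain number of relations is possible. To show that no more are possible, one needs a certificate.

Reiers{\o}l \cite{Reiersol} characterized the case of a single relation. For the general case there are the eigenvalue bounds of Guttman \cite{Guttman}, the submatrix bounds of Woodgate \cite{Woodgate}, and bounds from convex and global optimization \cite{NGTB,BCM}. Ning, Georgiou, Tannenbaum, and Boyd \cite{NGTB} end their study of the scheme by asking how tight certificates remain as the dimension grows. Tun\c{c}el, Vavasis, and Xu \cite{TVX} have since shown that the minimum rank is NP-hard to compute. Their result concerns specially constructed matrices, and it leaves open what happens for sample covariances. For these, the Ledermann bound \cite{Ledermann,Shapiro} says that there are almost surely at most $\sqrt{2n}$ relations. That bound is a dimension count, and it certifies nothing about any particular matrix.

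The purpose of this paper is to show that a broad class of certificates falls far short of it. We use the framework of low-degree polynomials \cite{Hopkins,KWB}, with the mean-square notion of refutation of Kothari, Vempala, Wein, and Xu \cite{KVWX}. We enlarge the class by allowing arbitrary functions of the eigenvalues. For the sample covariance of white Gaussian noise with $n/T\to y\in(0,1)$, we prove that no certificate of degree $n^{1/6}$ excludes $\epsilon n$ relations, where $\epsilon>0$ depends only on $y$. Such certificates therefore miss a fixed fraction of the rank, and they overstate the number of relations by a factor of order at least $\sqrt n$. We also prove that degree $n^{1-\delta}$ suffices for every fixed $\epsilon$. The lower bound is unconditional within the class. For general algorithms it is evidence of hardness and not a proof; see \cite{HW} for the limits of such evidence.

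The lower bound comes from planting a solution without visibly changing the distribution of the data. Bandeira, Kunisky, and Wein \cite{BKW} used this strategy for certification by placing a special vector near an extreme eigenspace; see also \cite{BBKMW}. Ding et al.\ \cite{DKWB} used it for extreme eigenvalues of small principal submatrices. Those constructions have to violate an inequality. Ours has to satisfy on the order of $n^2$ equations exactly, and planting an eigenspace of dimension $\epsilon n$ directly would disturb the moments of low order. We repair these moments by a fixed-point argument that preserves the equations. We then show that a random relabeling of the variables suppresses all the remaining moments up to order $n^{1/6}$. Hiding structure by matching moments is familiar from \cite{DKS}, and cumulants of invariant distributions are applied to low-degree bounds in \cite{KMW}.

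The paper is organized as follows. Section~\ref{sec:data} describes the data, and Section~\ref{sec:cert} defines certificates and states the results. Section~\ref{sec:cum} solves the moment problem. Section~\ref{sec:hide} hides the relations and proves the lower bound. Section~\ref{sec:upper} constructs the certificate of sublinear degree, and Section~\ref{sec:concl} lists what remains open.

\section{Notation}
$\;$\\[.1in]
\noindent
\begin{tabular}{ll}
$M'$, $M>0$ $(\geq0)$ & transpose, positive definite (semi-definite)\\
$n_+(M)$ & number of positive eigenvalues\\
$\|M\|$, $\|M\|_*$ & operator norm, nuclear norm\\
$\ip{\cdot}{\cdot}$, $|\cdot|$ & Euclidean inner product and norm of matrices or tensors\\
$\|f\|_p$ & $L^p$ norm of a random variable\\
$\kappa(\xi_1,\ldots,\xi_k)$ & joint cumulant\\
${\rm O}(n)$, ${\rm SO}(n)$ & orthogonal groups; ``uniform'' refers to the invariant law\\
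$s$-frame & matrix with $s$ orthonormal columns\\
$C$, $c$ & positive constants independent of the dimension
\end{tabular}
\medskip

\noindent
Lipschitz constants refer to $|\cdot|$. A random vector $X$ has {\em Poincar\'e constant} $L$ if $\Var h(X)\leq L^2\,\mE|\nabla h(X)|^2$ for all smooth $h$. Dimensions are taken sufficiently large throughout.

\section{Data and basic assumptions}\label{sec:data}

For an $n\times n$ covariance $\Sigma>0$, the {\em Frisch minimum rank} is
\[
\mr_+(\Sigma):=\min\{\rk(\Sigma-D)\mid \Sigma\geq D\geq0,\ D\mbox{ diagonal}\}.
\]
The maximal number of linear relations is $n-\mr_+(\Sigma)$.

Our main example is the {\em white sample covariance}
\begin{equation}\label{eq:white}
\Sigma=XX'/T,\qquad n/T\to y\in(0,1),
\end{equation}
where $X\in\mR^{n\times T}$ has independent standard Gaussian entries. Since $\Sigma$ has a density, the Ledermann bound \cite{Shapiro} gives
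\begin{equation}\label{eq:led}
\mr_+(\Sigma)\geq n-\sqrt{2n}\quad\mbox{almost surely}.
\end{equation}
The eigenvalue distribution of $\Sigma$ tends to the Marchenko--Pastur law $\mu_y$. This law has a bounded density on $[(1-\sqrt y)^2,(1+\sqrt y)^2]$, and the extreme eigenvalues tend to the endpoints \cite{BS}.

The lower bound uses only two features of \eqref{eq:white}. The first is that the law of $\Sigma$ is invariant under $\Sigma\mapsto O'\Sigma O$ for $O\in{\rm O}(n)$. For the second, call $\Sigma>0$ {\em $\beta$-regular} if
\[
\beta\lambda_{\max}\leq\lambda_{\min}<\lambda_{\max}
\quad\mbox{and}\quad
\frac{\tr\Sigma^2}{n}-\Big(\frac{\tr\Sigma}{n}\Big)^2\geq\beta(\lambda_{\max}-\lambda_{\min})^2 .
\]
For a suitable $\beta=\beta(y)>0$, the matrix \eqref{eq:white} is $\beta$-regular with probability tending to one.

\section{Certificates of minimum rank}\label{sec:cert}

A {\em statistic} is a Borel function $f$ on the positive definite matrices. It has {\em degree} at most $t$ if, for every $\Sigma$, the function $O\mapsto f(O'\Sigma O)$ on ${\rm O}(n)$ is a polynomial of degree at most $t$. Every function of the eigenvalues has degree $0$. The entries of $\Sigma$, of $\Sigma^{-1}$, and of the spectral projectors of $\Sigma$ have degree at most $2$.

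A statistic is a {\em certificate for} $\mr_+>r$ if
\[
f(\Sigma)\geq1\quad\mbox{for all }\Sigma>0\mbox{ with }\mr_+(\Sigma)\leq r .
\]
Observing $f(\Sigma)<1$ then proves that $\mr_+(\Sigma)>r$. Following \cite{KVWX}, we measure success in mean square. A sequence of certificates is {\em effective} for a random $\Sigma$ if $\mE f(\Sigma)^2\to0$.

\begin{problem}[\em The certification problem]
Given $\epsilon>0$, determine how large the degree of an effective certificate for $\mr_+>(1-\epsilon)n$ must be for the white sample covariance.
\end{problem}

We first look at the tractable bounds in \cite{NGTB}. Guttman's stronger bound rests on the inequality $[D]_{ii}\leq1/[\Sigma^{-1}]_{ii}$. Under \eqref{eq:white} the right side is distributed as $\chi^2_{T-n+1}/T$ and tends to $1-y$, uniformly in $i$. The bound thus certifies the fraction $\mu_y((1-y,\infty))<1$ of the rank. It fits our definition as follows. Take $x>1-y$ and $a=\mE[\Sigma^{-1}]_{11}$. Then
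\[
f(\Sigma)={\mathbf 1}\{n_+(\Sigma-xI)\leq r\}+\sum_i\Big(\frac{[\Sigma^{-1}]_{ii}-a}{a-1/x}\Big)^4
\]
is a certificate for $\mr_+>r$ of degree at most $8$, and it is effective if $\limsup r/n<\mu_y((x,\infty))$.

The trace bound $\min_D\tr(\Sigma^{-1}(\Sigma-D))$ also stops short. The feasible choice $D=\lambda_{\min}I$ shows that it certifies at most the fraction $2\sqrt y/(1+\sqrt y)+o(1)$.

In view of \eqref{eq:led}, one might expect statistics of moderately higher degree to close the gap. The next two theorems show that they do not.

\begin{thm}[\em Hidden relations]\label{thm:hidden}
For every $\beta\in(0,1)$ there are $\epsilon>0$ and $n_0$ with the following property. Let $n\geq n_0$, let $\Sigma_0$ be a $\beta$-regular $n\times n$ matrix, and let $O$ be uniform on ${\rm O}(n)$. There is a random orthogonal matrix $O_\sharp$ such that:
\begin{itemize}
\item[i)] almost surely $O_\sharp'\Sigma_0O_\sharp=\hat\Sigma+D$, with $D>0$ diagonal, $\hat\Sigma\geq0$, and $\rk\hat\Sigma\leq(1-\epsilon)n$;
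\item[ii)] every polynomial $f$ of degree at most $n^{1/6}$ satisfies
\[
|\mE f(O_\sharp)-\mE f(O)|\leq n^{-1/50}\sqrt{\Var f(O)} .
\]
\end{itemize}
\end{thm}

\begin{thm}[\em Lower bound]\label{thm:lower}
Let $\Sigma$ be the white sample covariance or, more generally, an orthogonally invariant random covariance that is $\beta$-regular with probability tending to one. With $\epsilon$ as in Theorem~\ref{thm:hidden}, all certificates $f$ for $\mr_+>(1-\epsilon)n$ of degree at most $n^{1/6}$ satisfy
\[
\mE f(\Sigma)^2\geq1-o(1).
\]
\end{thm}

Thus none of them does asymptotically better than the constant $f=1$.

The theorem also applies to certificates based on the norm of a large auxiliary matrix. Let $P(\Sigma)$ be symmetric, of size at most $\exp(n^{1/20})$, with entries of degree at most $n^{1/20}$. Suppose that $\|P(\Sigma)\|\geq1$ whenever $\mr_+(\Sigma)\leq(1-\epsilon)n$. Taking $f=\tr P^{p/2}$ with $p=4\lfloor n^{1/10}\rfloor$ gives $(\mE\|P(\Sigma)\|^p)^{1/p}\geq1-o(1)$.

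\begin{thm}[\em Upper bound]\label{thm:upper}
Let $\Sigma$ be the white sample covariance and let $\epsilon\in(0,1)$. There is a $\delta\geq c(y)\,\epsilon$ and an effective certificate for $\mr_+>(1-\epsilon)n$ of degree at most $n^{1-\delta}$. It is a polynomial in the entries of $\Sigma$, and it can be evaluated in $\exp(n^{1-\delta})$ arithmetic operations.
\end{thm}

\section{A moment problem with a rank constraint}\label{sec:cum}

We want to impose a large null space on a random matrix without changing its moments of low order. The number of moments grows with the dimension, so we need a norm in which the estimates do not. In this section matrices are real and $s\times s$, and $G$ has independent Gaussian entries of mean zero and variance $1/s$. Every moment of $\|G\|$ is bounded uniformly in $s$, and $\|G\|>3$ has probability at most $e^{-s/2}$.

\subsection{A norm for multilinear forms}

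For a $k$-linear form $\Phi$ on matrices, $k\geq1$, let $\tn\Phi$ be the least number such that
\[
|\Phi(\theta_1,\ldots,\theta_k)|\leq\tn\Phi\;\|\theta_i\|_*\prod_{j\neq i}\|\theta_j\|\qquad\mbox{for every }i .
\]
For example, consider the trace of a product of fixed matrices and of the $\theta_j$ or their transposes. Its norm is at most the product of the operator norms of the fixed matrices.

Let $E_{ab}$ be the matrix units. We use two operations, each of which must leave at least one slot free.

{\em Joining} two forms gives $\sum_{a,b}\Phi(\ldots,E_{ab})\Psi(E_{ab},\ldots)$, which has norm at most $\tn\Phi\,\tn\Psi$. Indeed, suppose that the slot measured in $\|\cdot\|_*$ belongs to $\Phi$. By duality, filling the free slots of $\Psi$ produces a matrix whose operator norm is at most $\tn\Psi$ times the product of their operator norms. This matrix is then inserted in $\Phi$.

{\em Closing a loop} gives
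\[
s^{-1}\sum_{a,b}\Phi(\ldots,E_{ab},E_{ab})=\mE\,\Phi(\ldots,G,G),
\]
which has norm at most $\tn\Phi\,\mE\|G\|^2$.

For random matrices define the normalized cumulants
\[
\Phi[Y_1,\ldots,Y_k](\theta_1,\ldots,\theta_k):=s^{k-1}\kappa(\ip{\theta_1}{Y_1},\ldots,\ip{\theta_k}{Y_k}),
\]
and write $\Phi_k[Y]$ when all $k$ arguments equal $Y$. Thus $\Phi_2[G]=\ip\cdot\cdot$, and the other $\Phi_k[G]$ vanish.

\begin{lem}\label{lem:closure}
Consider a family of random matrices whose normalized joint cumulants of order at most $d$ have norm at most $b$. For $l=1,\ldots,k$ let
\[
\ip{\theta}{Y_l}=V_l(\theta,X_{l1},\ldots,X_{ld_l}),
\]
where the $V_l$ are multilinear forms, the $X_{lj}$ belong to the family, and $\sum_ld_l=d$. Then
\[
\tn{\Phi[Y_1,\ldots,Y_k]}\leq C(k,d,b)\prod_l\tn{V_l}.
\]
\end{lem}

\begin{proof}
If some $Y_l$ is constant, the claim is immediate. Otherwise we use the Leonov--Shiryaev formula for cumulants of products \cite{LS}. It writes the cumulant as a sum over the partitions $\pi$ of the $d$ slots $(l,j)$ for which the following multigraph is connected. The vertices are the $k$ forms $V_l$ and the $|\pi|$ blocks, and each slot is an edge between its form and its block. The term for $\pi$ is the contraction, along all edges, of the $V_l$ with the cumulants of the blocks.

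Normalizing these cumulants produces the factor $s^{|\pi|-d}$. The total factor is therefore $s^{-(d-k-|\pi|+1)}$, which is one factor $s^{-1}$ for each edge outside a spanning tree. Hence the term is obtained by joining along the tree and then closing loops. The number of partitions depends only on $d$.
\end{proof}

\subsection{Cumulants of a random rotation}

The recursion in the next proof is the analogue for ${\rm SO}(s)$ of the one in \cite{NP}.

\begin{lem}\label{lem:haar}
If $R$ is uniform on ${\rm SO}(s)$ and $s\geq s_0(k)$, then $\tn{\Phi_k[R]}\leq C(k)$.
\end{lem}

\begin{proof}
For skew-symmetric $A$, let $\partial_AF(R)$ be the derivative of $F(Re^{\tau A})$ at $\tau=0$. If $F$ is a polynomial of degree at most $d$, this function of $\tau$ has exponential type at most $d\|A\|$. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\|\partial_AF\|_\infty\leq d\,\|A\|\,\|F\|_\infty .
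\end{equation}
Put $\partial_{ab}=\partial_{E_{ab}-E_{ba}}$ and $\cL=-s^{-1}\sum_{a<b}\partial_{ab}^2$. Then $\cL=-\mE\,\partial_A^2$ for $A=(G-G')/\sqrt2$, so $\|\cL F\|_\infty\leq Cd^2\|F\|_\infty$.

On polynomials of degree at most $d$, the eigenvalues of the self-adjoint operator $\cL$ are the Casimir values $s^{-1}\sum_j\lambda_j(\lambda_j+s-2j)$, for partitions $\lambda$ of size at most $d$ \cite{GW}. The null space consists of the constants. The other eigenvalues $x_i$ are bounded in number and are at least $1/2$ for large $s$. Define a polynomial $p$ by $xp(x)=1-\prod_i(1-x/x_i)$. Then $H=p(\cL)F$ satisfies
\[
\cL H=F-\mE F,\qquad \|H\|_\infty\leq C(d)\|F\|_\infty .
\]

For $\ell(R)=\ip\theta R$ put $\Gamma(H,\ell)=s^{-1}\sum_{a<b}\partial_{ab}H\,\partial_{ab}\ell$, a polynomial of degree at most $d+1$. Its value at $R$ is $s^{-1}\partial_AH(R)$ with $A=R'\theta-\theta'R$. By \eqref{eq:bern},
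\[
\|\Gamma(H,\ell)\|_\infty\leq C(d)\,s^{-1}\|\theta\|\,\|F\|_\infty .
\]
Integration by parts gives $\mE[(F-\mE F)e^\ell]=\mE[\Gamma(H,\ell)e^\ell]$. Divide by $\mE e^\ell$, take $\ell=\sum_jt_j\ell_j$ with $\ell_j=\ip{\theta_j}R$, and compare the coefficients of $t_1\cdots t_r$. This yields
\[
\kappa(F,\ell_1,\ldots,\ell_r)=\sum_{j=1}^r\kappa\big(\Gamma(H,\ell_j),(\ell_i)_{i\neq j}\big).
\]
By induction on $r$, the left side is at most $C(d,r)s^{-r}\|F\|_\infty\prod_j\|\theta_j\|$ in absolute value. Finally take $r=k-1$ and $F=\ip{\theta}R$, for which $\|F\|_\infty\leq\|\theta\|_*$.
\end{proof}

\subsection{Matching the moments}

Consider an affine map
\[
\cM(Y)=M_0+HYU+U'Y'H',
\]
with $M_0$ symmetric and $H$, $U$ invertible. Let $R$ be uniform on ${\rm SO}(s)$ and independent of $G$, with columns $r_a$. Put $Q=I-\sum_{a\leq q}r_ar_a'$ and
\begin{equation}\label{eq:F}
\cF(Y):=Y+\tfrac12H^{-1}\big(Q\cM(Y)Q-\cM(Y)\big)U^{-1}.
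\end{equation}
Then
\begin{equation}\label{eq:kernel}
\cM(\cF(Y))=Q\cM(Y)Q .
\end{equation}
This matrix has nullity at least $q$, and it is positive semi-definite if $\cM(Y)$ is. The next result shows that a small change in the argument of $\cF$ cancels its effect on the low moments.

\begin{prop}\label{prop:match}
For each $m\geq2$ there is $\sigma_0(m)\in(0,1/2)$, and for each $b$ there is $\epsilon_0(m,b)>0$, such that the following holds for large $s$. Suppose that
\[
\sigma:=\sqrt{s/N}\leq\sigma_0,\qquad q\leq\epsilon_0s,
\]
and that $M_0$, $H^{\pm1}$, $U^{\pm1}$ have operator norm at most $b$. Let $J$ be the leading $s\times s$ block of a uniform element of ${\rm SO}(N)$. There is a polynomial map $\Xi$ of degree less than $m$ such that:
\begin{itemize}
\item[i)] on the set $\{Y\mid\|Y\|\leq3\}$, the map $\Xi$ is $1$-Lipschitz and $\|\Xi(Y)\|\leq1$;
\item[ii)] the entries of $\sigma\cF(G+\Xi(G))$ and of $J$ have the same joint moments up to order $m$.
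\end{itemize}
The map $\Xi$ can be chosen as a Borel function of $(M_0,H,U)$.
\end{prop}

\begin{proof}
Let $\Psi=(\Psi_1,\ldots,\Psi_m)$, where $\Psi_k$ is a symmetric $k$-linear form, and suppose that $\tn\Psi:=\max_k\tn{\Psi_k}\leq1$. With $\tilde G$ distributed as $G$, define
\[
\ip\theta{\Xi_\Psi(Y)}=\sum_{k=1}^m\frac1{k!}\,\mE\,\Psi_k(\theta,Y+{\rm i}\tilde G,\ldots,Y+{\rm i}\tilde G).
\]
The $k$th summand is a real Hermite polynomial of order $k-1$. Expanding it amounts to closing loops. So $\Xi_\Psi$ is a sum of a bounded number of multilinear terms, each linear in $\Psi$ and of norm at most $C(m)\tn\Psi$. Let
\[
\Phi(\Psi,q):=\big(\Phi_k[\cF(G+\Xi_\Psi(G))]\big)_{k\leq m},\qquad
\Phi^*:=\big(\Phi_k[J/\sigma]\big)_{k\leq m}.
\]
We solve $\Phi(\Psi,q)=\Phi^*$ by means of three estimates.

First, $\cF$ is the identity when $q=0$. Gaussian integration by parts gives
\[
\kappa\big(h(G),\ip{\theta_2}G,\ldots,\ip{\theta_k}G\big)=s^{1-k}\,\mE\,\nabla^{k-1}h(G)(\theta_2,\ldots,\theta_k).
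\]
For $h=\ip{\theta_1}{\Xi_\Psi}$ only the Hermite term of order $k-1$ contributes, and the right side is $s^{1-k}\Psi_k(\theta_1,\ldots,\theta_k)/k$. There are $k$ positions for $\Xi_\Psi$, so the part of $\Phi(\Psi,0)$ that is linear in $\Psi$ equals $\Psi$. Lemma~\ref{lem:closure} bounds the terms of higher order:
\begin{equation}\label{eq:e1}
\tn{\Phi(\Psi,0)-\Phi(0,0)-\Psi}\leq C_1(m)\tn\Psi^2 .
\end{equation}

Second, Lemmas~\ref{lem:closure} and~\ref{lem:haar}, applied to the independent pair $(G,R)$, give
\[
\tn{\Phi(\Psi,q)}\leq C(m,b)\qquad\mbox{for all }q=0,\ldots,s.
\]
The matrices $r_ar_a'$ are exchangeable. Grouping terms by the pattern of equal indices shows that $\mE Q^{\otimes j}$ is a polynomial in $q$ of degree at most $j$. Since $\cF$ is quadratic in $Q$, it follows that $\Phi(\Psi,q)$ is a polynomial in $q$ of degree at most $2m$. Lagrange interpolation at the points $\lfloor ls/(2m)\rfloor$, $0\leq l\leq2m$, gives
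\begin{equation}\label{eq:e2}
\tn{\Phi(\Psi,q)-\Phi(\Psi,0)}\leq C_2(m,b)\,q/s .
\end{equation}
(Interpolation in a dimension parameter is used in a similar way in \cite{CGTV}.)

Third, $J/\sigma$ and $G$ have the same mean and covariance. For $k\geq3$, Lemma~\ref{lem:haar} in dimension $N$ gives
\[
\tn{\Phi_k[J/\sigma]}\leq C(k)\,s^{k-1}\sigma^{-k}N^{1-k}=C(k)\,\sigma^{k-2}.
\]
Hence
\begin{equation}\label{eq:e3}
\tn{\Phi^*-\Phi(0,0)}\leq C_3(m)\,\sigma .
\end{equation}

We next choose a radius $\rho$. If $\tn\Psi\leq\rho$ and $\|Y\|\leq3$, then $\|\Xi_\Psi(Y)\|\leq C(m)\rho$. Let $\Lambda$ be the derivative of $\Xi_\Psi$ at $Y$. By the definition of $\tn\cdot$, both $\Lambda$ and its adjoint $\Lambda^*$ have norm at most $C(m)\rho$ with respect to $\|\cdot\|$. The spectral radius of $\Lambda^*\Lambda$ is then at most $(C(m)\rho)^2$, so $\Lambda$ obeys the same bound with respect to $|\cdot|$. Fix $\rho=\rho(m)\leq1$ so small that i) holds and $C_1\rho\leq1/3$.

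Now choose $\sigma_0$ and $\epsilon_0$ with $C_3\sigma_0\leq\rho/3$ and $C_2\epsilon_0\leq\rho/3$. By \eqref{eq:e1}--\eqref{eq:e3}, the continuous map
\[
\Psi\mapsto\Psi-\Phi(\Psi,q)+\Phi^*
\]
sends the finite-dimensional ball $\tn\Psi\leq\rho$ into itself. Brouwer's theorem gives a fixed point, and equality of cumulants gives ii). The fixed points form a compact set whose graph over $(M_0,H,U)$ is closed. The lexicographically least one is therefore a Borel choice.
\end{proof}

\section{Hiding linear relations}\label{sec:hide}

A principal submatrix of $O'AO$ is the compression of $A$ to the span of some of the columns of $O$. We construct a random subspace on which this compression has a least eigenvalue of high multiplicity. We then conceal which columns span it.

\subsection{A geometric construction}

\begin{prop}\label{prop:subspace}
Let $A$ be a symmetric $n\times n$ matrix with
\[
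\tr A=0,\qquad\|A\|\leq1,\qquad\tr A^2\geq\alpha n .
\]
There are positive constants $\zeta\leq1/2$, $\epsilon$, $c$, $C$, depending only on $\alpha>0$, a random matrix $W$, and random orthogonal projectors $\Pi$ and $\Pi_\sharp$ of rank $s=\lfloor\zeta n\rfloor$, such that:
\begin{itemize}
\item[i)] $\Pi$ is uniform;
\item[ii)] on an event $\cA$ of probability at least $1-Ce^{-cn}$, the least eigenvalue of the compression of $A$ to the range of $\Pi_\sharp$ has multiplicity at least $\epsilon n$;
\item[iii)] given $W$, both $\Pi$ and $\Pi_\sharp$ have Poincar\'e constant $C/\sqrt n$;
\item[iv)] given $W$, the joint moments of order at most $48$ of the entries of $\Pi$ and of $\Pi_\sharp$ differ by at most $Ce^{-cn}$.
\end{itemize}
\end{prop}

\begin{proof}
We first make the compression an affine function of a block of a random rotation. Put
\[
a^2=\alpha^3/512,\qquad c_0=a^2/4,\qquad B=A+c_0I .
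\]
The positive eigenvalues of $A$ sum to at least $\alpha n/2$. Hence at least $N:=\lceil\alpha n/4\rceil$ of them are $\geq\alpha/4$, and likewise at least $N$ eigenvalues are $\leq-\alpha/4$. Pair the corresponding eigenvectors. In each of the $N$ resulting planes choose a unit vector $x$ with $x'Bx=0$; it satisfies $|Bx|\geq\alpha/8$. Let $\cI$ be the span of these vectors and $P$ the projector onto $\cI$. The planes are orthogonal and $B$-invariant, so
\[
PBP=0,\qquad \tr P\geq2a^2n,\qquad\tr(BPB)\geq2a^2n,
\]
and $\tr((I-P)B(I-P))=c_0n$.

Let $Z$ be a uniform $s$-frame in $\mR^n$, and put
\begin{gather*}
\Pi=ZZ',\qquad W=(I-P)Z,\qquad M_0=W'BW,\\
U=(I-W'W)^{1/2},\qquad H_1=(W'BPBW)^{1/2}.
\end{gather*}
Note that $U^2=Z'PZ$ and $H_1^2=Z'BPBZ$. For a fixed symmetric $S$ with $\|S\|\leq4$, concentration on the sphere and a net of $9^s$ points show that $\|Z'SZ-n^{-1}(\tr S)I\|>\xi$ has probability at most $2\cdot9^se^{-c\xi^2n}$. For small $\zeta$, the event
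\[
\cA:=\{\,\tfrac12c_0I\leq M_0\leq\tfrac32c_0I,\quad U\geq aI,\quad H_1\geq aI\,\}
\]
therefore has probability at least $1-Ce^{-cn}$. It depends only on $W$. We fix $\zeta$ so small that, in addition,
\[
\sigma=\sqrt{s/N}\leq\min\{\sigma_0(96),\,c_0/32\}.
\]

Given $W$, the frame $Z$ is distributed as $W+EU$, where $E$ is a uniform $s$-frame in $\cI$. Off $\cA$ put $\Pi_\sharp=\Pi$. On $\cA$ write $PBW=VH_1$, with $V$ an $s$-frame in $\cI$. Then, in distribution,
\begin{equation}\label{eq:frame}
Z=W+\big(VJ+E_1(I-J'J)^{1/2}\big)U .
\end{equation}
Here $J=V'E$ has the law specified in Proposition~\ref{prop:match}, and $E_1$ is an independent uniform $s$-frame in the orthogonal complement of the range of $V$ within $\cI$. For any $J$ with $\|J\|\leq1$, formula \eqref{eq:frame} defines an $s$-frame. Since $PBP=0$, this frame satisfies
\[
Z'BZ=M_0+H_1JU+UJ'H_1=\cM(J/\sigma),\qquad\mbox{where }H:=\sigma H_1 .
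\]

Apply Proposition~\ref{prop:match} with $m=96$ and $q=\lfloor\epsilon_0s\rfloor$. The bound $b$ depends only on $\alpha$. Let $\hat G$ be the point nearest to $G$ in the convex set $\{\|Y\|\leq3\}$, and put
\[
Y=\hat G+\Xi(\hat G),\qquad J_\sharp=\sigma\cF(Y).
\]
We have $\|Y\|\leq4$, $\|H_1\|\leq2$ and $\|U\|\leq1$. Thus $\|\cM(Y)-M_0\|\leq16\sigma\leq c_0/2$, and so $0\leq\cM(Y)\leq2c_0I$. By \eqref{eq:F},
\[
\|J_\sharp\|\leq4\sigma+c_0/a^2\leq1/2 .
\]
Define $Z_\sharp$ by \eqref{eq:frame} with $J_\sharp$ in place of $J$, and put $\Pi_\sharp=Z_\sharp Z_\sharp'$. By \eqref{eq:kernel}, the matrix $Z_\sharp'BZ_\sharp$ is positive semi-definite with nullity at least $q$. This proves ii).

The matrix $G$ and uniform elements of ${\rm SO}(s')$, $s'\geq s$, have Poincar\'e constant $C/\sqrt s$ \cite{Meckes}. So do uniform $s$-frames in dimension greater than $s$, and so do independent tuples of all these. The map $G\mapsto\hat G$ is $1$-Lipschitz. The map $J\mapsto(I-J'J)^{1/2}$ is $C$-Lipschitz on $\|J\|\leq1/2$, as its power series shows. Given $W$ in $\cA$, therefore, $\Pi_\sharp$ is a $C$-Lipschitz function of $(G,R,E_1)$. Given any $W$, the projector $\Pi$ is a $2$-Lipschitz function of $E$. This proves iii).

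For iv), fix $W$ in $\cA$ and let $h$ be a monomial of degree at most $48$ in the entries of $ZZ'$. It is a polynomial of degree at most $96$ in $J$ and $E_2:=E_1(I-J'J)^{1/2}$. Average it over $E_1$. By the first fundamental theorem for the orthogonal group, the result is a polynomial in $J$ and $E_2'E_2=I-J'J$. It is thus a polynomial $\bar h(J)$ of degree at most $96$. Since $|\bar h|\leq1$ on $\|J\|\leq1$, we have $|\bar h(J)|\leq C(1+\|J\|)^{96}$ everywhere.

Put $\tilde J=\sigma\cF(G+\Xi(G))$. Then $\mE\bar h(\tilde J)=\mE\bar h(J)$ by Proposition~\ref{prop:match}. Moreover $\|\tilde J\|\leq C(1+\|G\|)^{96}$, and $\tilde J=J_\sharp$ unless $\|G\|>3$. The Cauchy--Schwarz inequality gives $|\mE\bar h(J_\sharp)-\mE\bar h(J)|\leq Ce^{-s/4}$.
\end{proof}

\subsection{Cumulants of higher order}

The moments that were not matched are controlled by iterating the Poincar\'e inequality, a standard device in concentration of measure \cite{BGS}.

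\begin{lem}\label{lem:poincare}
If a bounded random vector $X\in\mR^d$ has Poincar\'e constant $L$, then its cumulant tensors satisfy $|\kappa_k|\leq\sqrt d\,(k-1)!\,L^k$ for $k\geq2$.
\end{lem}

\begin{proof}
Define symmetric tensors $P_k(x)$ by
\[
e^{\ip\theta x}/\mE e^{\ip\theta X}=\sum_{k\geq0}\ip{P_k(x)}{\theta^{\otimes k}}/k! .
\]
For $k\geq1$ and a symmetric tensor $\Theta$, the variable $\ip\Theta{P_k(X)}$ has mean zero, and
\[
\partial_a\ip\Theta{P_k}=k\ip{\Theta(e_a,\cdot)}{P_{k-1}} .
\]
By induction, $\|\ip\Theta{P_k(X)}\|_2\leq k!\,L^k|\Theta|$. Differentiating $\log\mE e^{\ip\theta X}$ gives $\kappa_{k+1}(e_a,\cdot)=\mE[X_aP_k(X)]$. Since $\Var X_a\leq L^2$, the Cauchy--Schwarz inequality yields $|\kappa_{k+1}(e_a,\cdot)|\leq k!\,L^{k+1}$. Sum the squares over $a$.
\end{proof}

\subsection{Relabeling the variables}

Let $s=\lfloor\zeta n\rfloor\leq n/2$, let $\Pi_0$ be the projector onto the first $s$ coordinates, and let $K={\rm O}(s)\times{\rm O}(n-s)$. To a projector $\Pi=g\Pi_0g'$, with $g\in{\rm O}(n)$, we associate the random orthogonal matrix
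\begin{equation}\label{eq:lift}
O=gk\pi ,
\end{equation}
where $k$ is uniform on $K$ and $\pi$ is an independent uniform permutation matrix. Its law does not depend on the choice of $g$, and $s$ of its columns span the range of $\Pi$. If $\Pi$ is uniform, so is $O$.

For a function $f$ on ${\rm O}(n)$ put $\tilde f(\Pi)=\mE_{k,\pi}f(gk\pi)$. A tensor is {\em traceless} if its contraction over any two indices vanishes.

\begin{lem}\label{lem:relabel}
If $f$ is a polynomial of degree at most $t\leq s$, then
\[
\tilde f(\Pi)=\mE f+\sum_{1\leq i\leq t/2}\ip{\Theta_i}{\Pi^{\otimes i}},
\qquad|\Theta_i|\leq C(\zeta)^i\,(in)^{i/4}\,\|f\|_2 ,
\]
where $\Theta_i\in(\mR^n)^{\otimes2i}$ is traceless. Here $\mE f$ and $\|f\|_2$ refer to the uniform law.
\end{lem}

\begin{proof}
We use three classical facts.
\begin{itemize}
\item[a)] For $j\leq n/2$, the traceless tensors of order $j$ decompose as $\bigoplus_{|\lambda|=j}V_\lambda\otimes S_\lambda$. Here $V_\lambda$ and $S_\lambda$ are absolutely irreducible representations of ${\rm O}(n)$ and of the symmetric group. Polynomials of degree at most $t$ on ${\rm O}(n)$ are sums of matrix coefficients of the $V_\lambda$ with $|\lambda|\leq t$ \cite{GW}.
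\item[b)] The $K$-fixed vectors in $V_\lambda$ form a space of dimension at most one, which is zero unless all parts of $\lambda$ are even \cite{JC}.
\item[c)] Let ${\mathcal H}$ be the group of the $h=2^ii!$ permutations that preserve the pairing $\{1,2\},\ldots,\{2i-1,2i\}$. If $|\lambda|=2i$ and all parts of $\lambda$ are even, the character of $S_\lambda$ satisfies $\sum_{\tau\in{\mathcal H}}\chi_\lambda(\tau)=h$ \cite[Section VII.2]{Macdonald}.
\end{itemize}

Fix $\lambda$ as in c), with $2\leq2i\leq t$. Let $Q_\lambda$ be the orthogonal projection of $(\mR^n)^{\otimes2i}$ onto the summand $V_\lambda\otimes S_\lambda$, and put
\[
w=Q_\lambda\Pi_0^{\otimes i},\qquad\gamma=h\dim S_\lambda/(2i)! .
\]
To bound $|w|$ from below, consider
\[
u=\sum_{a_1,\ldots,a_i}\ \bigotimes_{l=1}^i\big(e_{a_l}\otimes e_{a_l}-e_{s+a_l}\otimes e_{s+a_l}\big),
\]
summed over the $(s)_i=s!/(s-i)!$ tuples of distinct indices in $\{1,\ldots,s\}$. This tensor is traceless and fixed by ${\mathcal H}$, with $|u|^2=2^i(s)_i$ and $\ip u{\Pi_0^{\otimes i}}=(s)_i$. For $\tau\notin{\mathcal H}$, the tensor $\tau u$ is orthogonal to both $u$ and $\Pi_0^{\otimes i}$. On traceless tensors, $Q_\lambda=\frac{\dim S_\lambda}{(2i)!}\sum_\tau\chi_\lambda(\tau)\tau$. Hence, by c),
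\[
\ip{Q_\lambda u}{w}=\gamma\,(s)_i,\qquad|Q_\lambda u|^2=\gamma\,2^i(s)_i ,
\]
and so $|w|^2\geq\gamma\,(s)_i/2^i\geq\gamma\,(s/4)^i$.

The dimension $d_\lambda$ of $V_\lambda$ is at most that of the representation of ${\rm GL}(n)$ of shape $\lambda$. The hook-content formula therefore gives $d_\lambda\leq(2n)^{2i}\gamma/h$. Since $\gamma h\geq h^2/(2i)!\geq1$, we obtain
\begin{equation}\label{eq:w}
\sqrt{d_\lambda}\,/\,|w|^2\leq(8n/s)^i .
\end{equation}

Next let $\bar w$ be the average of $w$ under the permutation matrices. Then $\bar w=Q_\lambda\mE\,\Pi_\cS^{\otimes i}$, where $\Pi_\cS$ projects onto a uniform set $\cS$ of $s$ coordinates. The projection $Q_\lambda$ annihilates every tensor with a factor $I$, so we may replace $\Pi_\cS$ by $\Pi_\cS-(s/n)I$. With $\tilde\cS$ an independent copy of $\cS$, Hoeffding's inequality for the hypergeometric law gives
\begin{equation}\label{eq:wbar}
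|\bar w|^2\leq\mE\big(\#(\cS\cap\tilde\cS)-s^2/n\big)^i\leq(Cin)^{i/2}.
\end{equation}

The vector $w$ is $K$-fixed. By b) it generates a single copy of $V_\lambda$, on which we write the action as $\rho$. The $\lambda$-component of $f$ is $f_\lambda(g)=\tr(\rho(g)F_\lambda)$, with $|F_\lambda|=\sqrt{d_\lambda}\,\|f_\lambda\|_2$ by Schur orthogonality. Averaging over $K$ projects onto the line through $w$. Therefore
\[
\tilde f_\lambda(\Pi)=\ip{F_\lambda'\bar w}{\rho(g)w}/|w|^2=\ip{\Theta_\lambda}{\Pi^{\otimes i}},\qquad\Theta_\lambda:=F_\lambda'\bar w/|w|^2 .
\]
By \eqref{eq:w} and \eqref{eq:wbar}, $|\Theta_\lambda|\leq C(\zeta)^i(in)^{i/4}\|f_\lambda\|_2$. Components whose partition has an odd part average to zero by b). The $\Theta_\lambda$ are mutually orthogonal, as are the $f_\lambda$, so $\Theta_i=\sum_{|\lambda|=2i}\Theta_\lambda$ satisfies the stated bound.
\end{proof}

\subsection{Proof of the theorem on hidden relations (Theorem \ref{thm:hidden})}

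Put $d_0=\lambda_{\min}(\Sigma_0)/2$ and
\[
S=(\Sigma_0-d_0I)^{-1},\qquad A=\frac{n^{-1}(\tr S)I-S}{\lambda_{\max}(S)-\lambda_{\min}(S)} .
\]
Between the extreme eigenvalues of $\Sigma_0$, the derivative of $1/(x-d_0)$ varies by a factor of at most $4/\beta^2$. So $A$ satisfies the hypotheses of Proposition~\ref{prop:subspace} with $\alpha=\beta^5/16$. Let $O_\sharp$ be obtained by \eqref{eq:lift} from $\Pi_\sharp$, conditioned on $\cA$.

To prove i), put $\Sigma_\sharp=O_\sharp'\Sigma_0O_\sharp$. Let $\cS$ index the columns of $O_\sharp$ that span the range of $\Pi_\sharp$. The principal submatrix of $(\Sigma_\sharp-d_0I)^{-1}$ on $\cS$ has a largest eigenvalue $1/d_1$ of multiplicity at least $\epsilon n$. The inverse of this submatrix is the Schur complement of $\Sigma_\sharp-d_0I$ onto $\cS$. Its least eigenvalue is $d_1$, with the same multiplicity. Hence $D=d_0I+d_1\Pi_\cS>0$ makes $\Sigma_\sharp-D$ positive semi-definite, with nullity at least $\epsilon n$.

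To prove ii), we may assume that $\mE f=0$ and $\|f\|_2=1$. We first ignore the conditioning on $\cA$. Let $L=C/\sqrt n$ be a Poincar\'e constant for $\Pi$ and for the two conditional laws in Proposition~\ref{prop:subspace}. Given $W$, let $\Delta_k$ be the $k$th cumulant tensor of $\Pi_\sharp$ minus that of $\Pi$. For $k\leq48$ it is exponentially small in $n$. For $k>48$, Lemma~\ref{lem:poincare} with $d=n^2$ gives $|\Delta_k|\leq2n(k-1)!\,L^k$. In both cases
\[
|\Delta_k|/k!\leq(n^{1/48}L)^k .
\]
Define symmetric tensors $a_j$, which depend on $W$, by
\[
\sum_{j\geq0}\ip{a_j}{\theta^{\otimes j}}=\exp\Big(\sum_{k\geq1}\ip{\Delta_k}{\theta^{\otimes k}}/k!\Big).
\]
There are fewer than $2^j$ compositions of $j\geq1$, so $|a_j|\leq(2n^{1/48}L)^j$. The series is the ratio of the two conditional moment generating functions. Comparing Taylor coefficients shows that every polynomial $p$ satisfies
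\begin{equation}\label{eq:compare}
\mE[p(\Pi_\sharp)-p(\Pi)\mid W]=\sum_{j\geq1}\ip{a_j}{\mE[\nabla^jp(\Pi)\mid W]} .
\end{equation}

We apply this to $p_i(X)=\ip{\Theta_i}{X^{\otimes i}}$ from Lemma~\ref{lem:relabel}. We may take $\Theta_i$ symmetric in its $i$ pairs of indices. For $k\geq1$, the invariant tensor $\mE\,\Pi^{\otimes k}$ is a combination of products of Kronecker deltas, so it is orthogonal to all traceless tensors. Fixing some indices of a traceless tensor leaves a traceless tensor. Hence $\mE\,\nabla^jp_i(\Pi)=0$ for $j<i$, and repeated use of the Poincar\'e inequality gives
\[
\big(\mE|\nabla^jp_i(\Pi)|^2\big)^{1/2}\leq L^{i-j}\,i!\,|\Theta_i|,\qquad j\leq i .
\]
Insert this in \eqref{eq:compare}, average over $W$, and sum over $i\leq n^{1/6}$:
\begin{align*}
|\mE\tilde f(\Pi_\sharp)|&\leq\sum_{1\leq i\leq n^{1/6}}\ \sum_{j=1}^i(2n^{1/48})^jL^i\,i!\,C^i(in)^{i/4}\\
&\leq\sum_{1\leq i\leq n^{1/6}}\big(C\,i^{5/4}\,n^{1/48-1/4}\big)^i\ \leq\ Cn^{-1/48}.
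\end{align*}

It remains to condition on $\cA$. The polynomials of degree at most $t=\lfloor n^{1/6}\rfloor$ on ${\rm O}(n)$ form a translation-invariant space of dimension at most $(n^2+1)^t$. Its reproducing kernel is constant on the diagonal, so $\|f\|_\infty\leq(n^2+1)^{t/2}$. Conditioning therefore changes the expectation by at most $Ce^{-cn}(n^2+1)^{t/2}$. The total is below $n^{-1/50}$ for large $n$. $\Box$

\subsection{Proof of the lower bound (Theorem \ref{thm:lower})}

Given the diagonal matrix $\Lambda$ of its eigenvalues, $\Sigma$ is distributed as $O'\Lambda O$ with $O$ uniform. If $\Lambda$ is $\beta$-regular, apply Theorem~\ref{thm:hidden} with $\Sigma_0=\Lambda$ to the polynomial $O\mapsto f(O'\Lambda O)$. Since $f$ is a certificate,
\[
1\leq\mE_{O_\sharp}f(O_\sharp'\Lambda O_\sharp)\leq(1+n^{-1/50})\,\mE[f(\Sigma)^2\mid\Lambda]^{1/2}.
\]
Square this and integrate over the regular spectra. $\Box$

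\section{A certificate of sublinear degree}\label{sec:upper}

We now prove Theorem~\ref{thm:upper}. The nullity of $\Sigma-D$ is bounded by a polynomial of fixed degree in $D$, and such a polynomial is controlled by its values at sparse $D$. Tradeoffs between running time and the strength of a certificate are known for other random problems \cite{RRS,DKWB}. In this section constants may depend on $y$ and $\epsilon$, and $D$ is always diagonal.

\begin{lem}\label{lem:phi}
There is a polynomial $\phi\geq0$ on $\mR$, of degree $k$ with $1\leq k\leq C(y)/\epsilon$, such that $\phi(0)=1$ and, for large $n$,
\[
\mE\,\tr\phi(\Sigma-D)\leq\epsilon n/2\qquad\mbox{for all }0\leq D\leq2I .
\]
\end{lem}

\begin{proof}
Let $b$ bound the density of $\mu_y$, and let $l\geq3$ be the least odd integer with $16b/l\leq\epsilon/3$. With $T_l$ the Chebyshev polynomial, put
\[
\phi(x)=\big(4T_l(x/4)/(lx)\big)^2 .
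\]
Then $\phi(0)=1$, and $\phi(x)\leq\min\{1,16/(lx)^2\}$ on $[-4,4]$. So $\int_{-4}^4\phi\leq16/l$.

Suppose that the claim fails along a sequence of matrices $D$. Pass to a subsequence along which the eigenvalue distribution of $-D$ tends to a law $\nu$. By asymptotic freeness for orthogonally invariant matrices \cite{CS}, $n^{-1}\mE\,\tr\phi(\Sigma-D)$ tends to $\int\phi\,d(\mu_y\boxplus\nu)$. This free convolution is supported in $[-2,4]$. Its Cauchy transform is that of $\mu_y$ composed with a self-map of the upper half-plane \cite{Biane}, so it too has a density bounded by $b$. The limit is therefore at most $\epsilon/3$, a contradiction.
\end{proof}

\subsection{Proof of the upper bound (Theorem \ref{thm:upper})}

Let $\bar g(D)$ be the expectation in Lemma~\ref{lem:phi}. For any covariance $\Sigma$ put
\[
\Delta(D)=\tr\phi(\Sigma-D)-\bar g(D),
\]
a polynomial of degree at most $k$ in $D$. Split the variables into $\ell=\lceil n^{1/(3k)}\rceil$ groups of size at most $u=\lceil n/\ell\rceil$. Let $\cG$ consist of the matrices $0\leq D\leq2I$ that are supported on at most $k$ groups and whose entries are multiples of $1/(4k^2)$. Then $\#\cG\leq e^{Cu}$. With $\theta=\epsilon n/(4(3\ell)^k)\geq cn^{2/3}$, define
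\[
f(\Sigma):=\sum_{D\in\cG}\big(\Delta(D)/\theta\big)^{2u}+\sum_{i=1}^n\big([\Sigma]_{ii}-1\big)^{2u}.
\]

We first show that $f$ is a certificate. Suppose that $\Sigma\geq D\geq0$ and that $\Sigma-D$ has nullity at least $\epsilon n$. If some $[\Sigma]_{ii}\geq2$, then $f\geq1$. Otherwise $D\leq2I$, and Lemma~\ref{lem:phi} gives $\Delta(D)\geq\epsilon n/2$. For a set $J$ of groups, let $D_J$ be $D$ with the entries outside these groups set to zero. Each monomial of $\Delta$ involves at most $k$ groups, so inclusion--exclusion gives
\[
\Delta(D)=\sum_{\#I\leq k}\ \sum_{J\subset I}(-1)^{\#I-\#J}\Delta(D_J).
\]
There are at most $(3\ell)^k$ terms. Hence $|\Delta(D_J)|\geq2\theta$ for some $J$ with $\#J\leq k$.

Let $D^*$ maximize $|\Delta|$ on the cube of matrices $0\leq D\leq2I$ supported on the groups in $J$. Round its entries in these groups towards $1$, to obtain a point $D^*+Z/(4k^2)$ of $\cG$ with $\|Z\|\leq1$. The segment $D^*+\tau Z$, $0\leq\tau\leq1$, stays in the cube. By Markov's polynomial inequality, the derivative of $\Delta$ along it is at most $2k^2|\Delta(D^*)|$ in absolute value. So $|\Delta|\geq|\Delta(D^*)|/2\geq\theta$ at the rounded point, and $f\geq1$.

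Next we show that $f$ is effective. As a function of the Gaussian data $X$, the variable $\Delta(D)$ has mean zero and gradient $(2/T)\dot\phi(\Sigma-D)X$, where $\dot\phi$ is the derivative of $\phi$. The Euclidean norm of this gradient is at most $C(1+\|X\|/\sqrt T)^{2k}$, which is bounded in $L^p$ uniformly for $p\leq n$. The Gaussian inequality $\|h-\mE h\|_p\leq C\sqrt p\,\|\,|\nabla h|\,\|_p$ \cite{Pisier} gives
\[
\|\Delta(D)\|_{4u}\leq C\sqrt n,\qquad\|[\Sigma]_{ii}-1\|_{4u}\leq C\sqrt{u/n}.
\]
Therefore
\[
\|f\|_2\leq e^{Cu}(Cn^{-1/6})^{2u}+n\,(C/\ell)^{u}\to0 .
\]

Finally, $f$ has degree at most $4ku$ as a statistic. Wick's formula computes each $\bar g(D)$ in $n^{O(k)}$ operations, so $f$ can be evaluated in $e^{Cu}n^{O(k)}$ operations. Since $u=O(n^{1-1/(3k)})$, we may take $\delta=1/(4k)$. $\Box$

\section{Conclusions}\label{sec:concl}

For the white sample covariance and every sufficiently small $\epsilon>0$, the least degree of an effective certificate for $\mr_+>(1-\epsilon)n$ lies between $n^{1/6}$ and $n^{1-\delta}$. The true minimum rank is at least $n-\sqrt{2n}$. The fixed fraction that Guttman's bound misses thus cannot be recovered in full by any certificate of low degree. The obstruction has a statistical meaning as well. A covariance can have a typical white-noise spectrum, and eigenvectors that look uniform to low-degree statistics, while admitting $\epsilon n$ exact linear relations.

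Several questions remain. Our value of $\epsilon$ is small, and we have not optimized it or the exponent $1/6$. It would be of interest to find the exact fraction of the rank that can be certified at bounded degree. We have not proved lower bounds for the sum-of-squares hierarchy, or for polynomial certificates that succeed with high probability but have a large second moment. Finally, the lower bound uses orthogonal invariance, and its extension to samples from a general population covariance is open.

\end{document}
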